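# Graphical Modelling from One Matrix with an Unknown Exchangeable Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-axis graphical models learn a row graph and a column graph from a single data matrix. With only one sample, the mean is usually taken to be zero or to have few parameters. We show that the Kronecker sum model needs no parametric model for the mean. Each entry of the mean may be an unknown function of a latent row factor, a latent column factor and its own noise, subject only to a tail bound. For well-conditioned models of bounded degree with dependence along both axes, a polynomial-time algorithm still recovers both graphs, at the rate that is minimax optimal when the mean is known. The same task is impossible with independent samples.

We also treat a completely arbitrary bounded mean whose rows and columns have been shuffled. Here no method can always identify the graphs, but we can compute a polynomially long list that contains an estimate with the optimal rate.

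## Introduction

A data matrix often carries two networks. In single-cell sequencing, one links the cells and the other links the genes. The Kronecker sum model (Kalaitzis et al. 2013) describes both at once. A $p\times n$ matrix $G$ follows this model if

$$\operatorname{vec}G\sim\mathcal N(0,\Sigma),\qquad \Sigma^{-1}=\Omega=A\oplus B=A\otimes I_n+I_p\otimes B .$$

The nonzero off-diagonal entries of $A$ and $B$ are the edges of the two conditional dependency graphs. Convergence rates are known when the mean is zero (Greenewald, Zhou, and Hero 2019; Zhou and Greenewald 2024).

Real data have a mean, and a single sample cannot be averaged to find it. Andrew, Westhead, and Cutillo (2024) showed that ignoring the mean can ruin the estimated graphs. They proposed fitting a row effect plus a column effect, as Allen and Tibshirani (2010) had done for Kronecker products. They also simulated means with independent entries. As the variance of those entries grew, their method and the zero-mean methods deteriorated together, which they tentatively attributed to noise swamping the signal. They expected real means to combine latent factors on each axis with unstructured noise.

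That description has a standard mathematical form:

$$\omega_{ia}=f(\alpha,u_i,v_a,\xi_{ia}),\tag{1}$$

where $f$ is measurable and its arguments are independent uniform variables on $[0,1]$. By the theorem of Aldous (1981) and Hoover (1979), every infinite array whose law is unchanged by permuting rows and columns has this form in law. Such a mean has as many unknown entries as the data.

Earlier work needs much more structure. Hornstein et al. (2019) estimate the mean and a Kronecker product covariance from one matrix, with the mean given by a known design. Andrew, Westhead, and Cutillo (2026) allow unknown row and column multipliers. With independent samples, one can handle a few linear latent factors (Chandrasekaran, Parrilo, and Willsky 2012) or noise of known covariance (Loh and Wainwright 2012). However, noise with unknown variances already makes the graph unidentifiable (Katiyar, Hoffmann, and Caramanis 2019; Zahin et al. 2022).

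### Our Contributions

**Problem 1.** *Can both graphs be learned from one matrix whose mean has the form (1), with $f$ unknown? How much accuracy is lost?*

We show that they can, and that only a constant factor is lost. We assume no smoothness of $f$, and the entries may have different, unknown, non-Gaussian distributions. What makes this possible is the dependence itself: the graph on each axis lets us separate the graph on the other axis from the mean.

**Problem 2.** *What if the mean is an arbitrary bounded matrix, and we know only that its rows and columns are in random order?*

Such a mean can contain a second pair of graphs, so a unique answer is impossible. We compute a polynomially long list containing an estimate with the optimal rate. If the mean is close to a matrix whose rank is a small constant fraction of full rank, we return a single estimate. Its error bound does not grow with the rank.

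### Notation

Put $m=\min(p,n)$, $d=\max(p,n)$ and $\epsilon=\sqrt{\log d/m}$. Vectorization is by rows. For a $p\times n$ data matrix, $\operatorname{rms}(X)=\|X\|_F/\sqrt{pn}$.

For $q\times q$ matrices, let $\langle M,N\rangle=\operatorname{tr}(M^TN)/q$ and $|M|=\langle M,M\rangle^{1/2}$. The operator norm is $\|M\|$, and the largest absolute entry is $\|M\|_{\max}$. We write $M^\circ$ for $M$ with its diagonal set to zero, and call $M$ *hollow* if $M=M^\circ$.

Let $\|M\|_{\rm s}$ be the largest absolute row or column sum. This norm is submultiplicative and dominates $\|M\|$. By Birkhoff's theorem, its unit ball is the convex hull of the signed permutation matrices. Its dual norm is therefore the value of an assignment problem:

$$\|M\|_{\rm a}=\max_\pi\frac1q\sum_i|M_{i\pi(i)}|\le\min\big(|M|,\|M\|_{\max}\big).$$

For a $pn\times pn$ matrix $D$, define the $p\times p$ matrix $D[W]$ and the $n\times n$ matrix $D\{V\}$ by

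$$\langle V,D[W]\rangle=\langle V\otimes W,D\rangle=\langle W,D\{V\}\rangle .$$

Then $|D[W]|\le|D||W|$. If $x=\operatorname{vec}X$, then $(xx^T)[W]=XWX^T/n$.

We observe one matrix

$$\mathcal D=\mu_1\mathbf 1^T+\mathbf 1\mu_2^T+\omega+G,$$

where $\mu_1,\mu_2$ are arbitrary. We normalize $\operatorname{tr}B=0$ and assume the following.

**(G)** Both graphs have maximum degree less than $\Delta$. Also $L^{-1}I\preceq\Omega\preceq LI$ and $|A^\circ|^2,|B^\circ|^2\ge\gamma>0$.

**(M)** There is a latent variable $U$ such that $(\omega,U)$ is independent of $G$. Given $U$, the entries of $\omega$ are independent and $\mathbb E[e^{|\omega_{ia}|/\sigma}\mid U]\le2$. The law of $\Theta=\mathbb E[\omega\mid U]$ is unchanged by permuting rows or columns.

The bound $\gamma$ asks for some dependence along each axis on average, and it permits isolated vertices. Condition (G) implies $\|A\|,\|B\|\le L$. Any shuffled bounded matrix satisfies (M), with $U=\omega$.

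The algorithm is given $\Delta,L,\gamma,\sigma$. Constants $C$ depend only on these and on any subscripts.

## Estimation Method

Existing methods use the Gram matrix $XX^T/n$, which the mean contaminates. We use $XWX^T/n$ with $W$ hollow, so that only entries from different columns are multiplied. Independent noise then contributes no bias. Two different columns of a shuffled, centered matrix are almost uncorrelated, so $\Theta$ contributes almost none. Lagged covariances remove white noise in the same way in source separation (Belouchrani et al. 1997). In our setting, the useful lags are the edges of an unknown graph.

Fix a $C^3$ function $\iota$ that equals $1/t$ on $[1/L,L]$, with $\iota''$ positive everywhere and constant outside a compact set. Define

$$\phi_{W,M}(x)=\langle W,\iota(xI+M)\rangle .$$

Diagonalizing $A$ and $B$ gives

$$\Sigma[W]=\phi_{W,B}(A),\qquad \Sigma\{V\}=\phi_{V,A}(B).\tag{2}$$

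When $W$ is the off-diagonal part of a strictly increasing function of $B$, the function $\phi_{W,B}$ is strictly increasing (Lemma 1). An estimate of $B$ therefore lets us estimate $A$ by inverting (2), and conversely. We call these two inversions **Polish** (Lemma 5).

Candidate pairs $(A',B')$, with $\Omega'=A'\oplus B'$ and $\Sigma'=\Omega'^{-1}$, range over the convex set of symmetric pairs

$$\mathbb K=\{\operatorname{tr}B'=0,\ \ \|A'\|_{\rm s},\|B'\|_{\rm s}\le\Delta L,\ \ L^{-1}I\preceq\Omega'\preceq LI\}.$$

On this set, $|\Omega'-\Omega|^2=|A'-A|^2+|B'-B|^2$. The *distance* between two pairs means $\max(\|A'-A\|_{\rm s},\|B'-B\|_{\rm s})$. We measure fit by the seminorm

$$\mathcal T_k^{A,B}(D)=\max_{1\le j\le k}\max\Big(\|D[(B^j)^\circ]\|_{\rm a},\ \|D\{(A^j)^\circ\}\|_{\rm a}\Big).$$

Weights learned from the data could align with the mean. To limit this, we cap the singular values of the data at a level $\lambda$, an operation denoted $\operatorname{clip}_\lambda$. This is the trim transform of Ćevid, Bühlmann, and Meinshausen (2020). Chatterjee (2015) used singular value thresholding for latent variable arrays.

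**Algorithm 1.** The constants $\tau,k,\theta_0$ are chosen in the appendix.

1. Center the rows and columns of $\mathcal D$ to obtain $X$.
2. Set $\lambda_1=\sqrt d/\tau$ and $\lambda_2=\tau\sqrt{pn}$. For $\ell=1,2$, set $Y_\ell=\operatorname{clip}_{\lambda_\ell}X$ and $\hat\Sigma_\ell=(\operatorname{vec}Y_\ell)(\operatorname{vec}Y_\ell)^T$.
3. Use $\hat\Sigma_1$ to estimate unknown increasing functions of $A$ and of $B$. Try a fixed finite set of inverse functions, and keep the best fit (Lemma 7).
4. Polish this fit to obtain $(\hat A,\hat B)$. Set $\theta=\theta_0$.
5. While $\theta>C\epsilon$:
   - Put $\Gamma=(\hat A\oplus\hat B)^{-1}$. Over pairs in $\mathbb K$ within distance $\theta$ of $(\hat A,\hat B)$, solve the convex program
   $$\text{minimize}\quad \mathcal T_k^{\hat A,\hat B}\big(\hat\Sigma_2-2\Gamma+\Gamma\Omega'\Gamma\big).\tag{3}$$
   - Polish the solution to update $(\hat A,\hat B)$, and halve $\theta$.

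As usual, we count spectral decompositions and explicit convex programs of polynomial size as polynomial-time operations.

## Statistical Optimality

Call $(\hat A,\hat B)$ *accurate* if it has no false edges and

$$\|\hat A\oplus\hat B-\Omega\|\le C\sqrt{\frac{\log d}{m}} .$$

An accurate pair contains every edge of absolute weight greater than $C\epsilon$. If all edges are that strong, it gives both graphs exactly.

**Theorem 1.** *For all $\Delta,L,\gamma,\sigma$ there are $c,C>0$ with the following property. Assume (G), (M) and $m\ge C\log^5d$. Let $\mathcal R$ be the event that $\operatorname{rms}(\Theta-\Theta_0)\le c$ for some $\Theta_0$ of rank at most $cm$. Then Algorithm 1 returns an accurate pair with probability at least $\mathbb P(\mathcal R)-1/d$. It runs in time $Cd^{O(1)}$, with an absolute exponent.*

**Corollary 1.** *Assume (G). Let $\omega$ be independent of $G$ and given by (1), for any fixed $f$ with $\int_0^1e^{|f(\alpha,u,v,\xi)|/\sigma}d\xi\le2$ almost everywhere. As $m\to\infty$ with $m\ge C\log^5d$, Algorithm 1 is accurate with probability tending to one. Neither the algorithm nor $C$ depends on $f$ except through $\sigma$.*

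**Theorem 2.** *Assume only (G), (M) and $m\ge C\log^5d$. In time $d^C$ one can compute a list of pairs that contains an accurate pair with probability at least $1-1/d$.*

The rate, the dependence on both axes, and the use of a list are all necessary.

**Theorem 3.** *Take $\Delta=3$, $L=4$ and $\gamma=1/40$.*

1. *Suppose the mean is zero, $m\ge\log d$, and $d$ is large. For every estimator, some $\Omega$ satisfying (G) gives operator norm error at least $c'\epsilon$ with probability at least $1/2$, where $c'>0$ is absolute.*
2. *If $B=0$ is allowed, the graph of $A$ is not identifiable, even when $\omega$ has i.i.d. Gaussian entries of unknown variance.*
3. *For some absolute $\sigma$, no estimator finds both graphs with probability above $1/2+o(1)$ uniformly under (G) and (M), even if all edge weights equal $1/4$.*

*Proof.* The proofs are in the appendix. We outline Theorem 1 here.

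The first step is to show that hollow weights determine $\Omega$. Suppose two models fit equally well. By (2), the factors of one are functions of the factors of the other, so all the matrices involved commute. The covariances differ by a diagonal matrix $\Lambda$, and hence $\Omega'-\Omega=\Lambda\Omega\Omega'$. The left side vanishes between positions that share neither a row nor a column, while $\Omega\Omega'$ does not. This forces $\Lambda=0$. Lemma 2 makes the argument stable at every scale.

The second step concerns the part of $\Theta$ that survives clipping, which need not be small. We show that it has little effect on any weights supported near the true graph, because that graph is independent of the shuffle. Polish produces no false edges, so all our iterates have such supports. Each round then halves the error until it reaches order $\epsilon$.

## Results

The table lists some consequences under (G). Row and column effects of any size may be added in every case.

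| Mean | Guarantee |
|---|---|
| Independent centered entries with arbitrary unknown laws and a common exponential tail bound | Optimal rate |
| Nonlinear latent factors plus noise, as in Corollary 1 | Optimal rate |
| Shuffled bounded matrix of rank at most $cm$, plus such independent noise | Optimal rate, free of the rank |
| Any shuffled bounded matrix, plus such independent noise | List containing an estimate with the optimal rate |

The first row covers all four mean distributions simulated by Andrew, Westhead, and Cutillo (2024), at any fixed variance. Thus, under (G), an unstructured mean of fixed variance does not hide the graphs once the matrix is large.

Exchangeability says that the latent factors do not track the edges. It is not required of the row effects, the column effects or the noise variances. Step 3 does not use it at all. Under the rank condition with $c$ small enough, that step attains any prescribed constant error in $|\cdot|$ even for factors aligned with the graphs.

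## Conclusion

In the Kronecker sum model, dependence along both axes removes the need for a parametric model of the mean. One matrix determines both graphs at the known-mean rate, in settings where independent samples cannot determine even one graph.

These results are theoretical. The constants are large and are not made explicit, and we have run no experiments. Practical versions, graphs with hubs, and data with more than two axes are left open.

## Appendix: Deferred Proofs

### Matrix Functions

We use four standard facts. Here $M,N$ are symmetric, with spectra in a fixed compact interval.

**(F1)** $|f(M)-f(N)|\le\operatorname{Lip}(f)|M-N|$. This follows by writing both differences in the eigenbasis of $M$ on the left and of $N$ on the right.

**(F2)** $\|f(M)-f(N)\|\le C\|f\|_{C^2}\|M-N\|$. This follows from the Fourier series of a periodic extension of $f$ and the bound $\|e^{itM}-e^{itN}\|\le|t|\|M-N\|$.

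**(F3)** For each $\zeta>0$, a finite set of polynomials approximates every member of a bounded subset of $C^3$ to within $\zeta$ in $C^2$. The same holds in the uniform norm for uniformly bounded, uniformly Lipschitz functions of one or two variables. This combines the Arzelà–Ascoli and Weierstrass theorems.

**(F4)** Suppose $\|M\|_{\rm s},\|N\|_{\rm s}\le C$ and $\|M-N\|_{\rm s}\le\theta$. Let $H$ be either $f(M)$ with $f$ bounded and Lipschitz, or $(f(M)-f(N))/\theta$ with $f$ bounded in $C^3$. Then for every $\zeta>0$,

$$H=H_1+H_2,\qquad \|H_1\|_{\rm s}\le C_\zeta,\qquad\|H_2\|\le\zeta .$$

To obtain $H_1$, replace $f$ by a polynomial from (F3). In the second case, bound the remainder by (F2).

A *link* is a $C^3$ function $\phi:\mathbb R\to\mathbb R$ with $1/C\le\phi'\le C$ and $|\phi(0)|,|\phi''|,|\phi'''|\le C$. The *slopes* of a function are its difference quotients.

**Lemma 1.** *Suppose $u$ and $v$ have slopes at least $s\ge0$ and $t\ge0$ on the spectrum of a symmetric $M$. Then for every $i$,*

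$$\big(u(M)^\circ v(M)^\circ\big)_{ii}\ge st\,\big((M^\circ)^2\big)_{ii}.$$

*Consequently, $\phi_{W,M}$ is a link whenever $W=u(M)^\circ$, $\|M\|,|W|\le C$ and $s|M^\circ|^2\ge1/C$.*

*Proof.* Draw $\beta,\beta'$ independently from the spectral measure of $M$ at the $i$th coordinate vector. The left side equals

$$(uv)(M)_{ii}-u(M)_{ii}v(M)_{ii}=\tfrac12\mathbb E\big[(u(\beta)-u(\beta'))(v(\beta)-v(\beta'))\big].$$

Comparing with the case $u=v=\mathrm{id}$ proves the inequality. Taking $v=\iota'(x+\cdot)$ gives $\phi_{W,M}'\ge s|M^\circ|^2\min\iota''$. Since $W$ is hollow, $\phi_{W,M}'(x)=\langle W,\iota'(xI+M)-\iota'(x)I\rangle\le C$. The remaining bounds follow from Cauchy–Schwarz. ∎

### Hollow Weights Determine the Model

In this subsection, $(A,B)$ need not be the true pair.

**Lemma 2.** *For all $K\ge1$ and $\gamma,\zeta>0$ there are $k$ and $\eta>0$, depending also on $\Delta,L$ but not on $p,n$, with the following property. Let $(A,B),(A',B')\in\mathbb K$ be within distance $\theta\in(0,2\Delta L]$, with $|A^\circ|^2,|B^\circ|^2\ge\gamma$. Suppose that*

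$$|A'-P(A)|\le\eta,\qquad|B'-Q(B)|\le\eta,\qquad\mathcal T_k^{A,B}(\Sigma-\Sigma')\le\eta\theta$$

*for some $P,Q:\mathbb R\to\mathbb R$ with slopes in $[1/K,K]$. Then $|\Omega'-\Omega|\le\zeta\theta$.*

*Proof.* Take any sequence of instances with $k\to\infty$ and $\eta\to0$. Put

$$E=\frac{A'-A}\theta,\quad F=\frac{B'-B}\theta,\quad\mathcal E=E\oplus F,\quad D=\frac{\Sigma-\Sigma'}\theta=\Sigma\mathcal E\Sigma'.$$

These matrices, and $P(A),Q(B)$, have bounded operator norm. Write $M\approx N$ if $|M-N|\to0$. This relation is preserved by multiplication by bounded matrices, by deleting entries, and by uniformly Lipschitz functions of symmetric matrices. It suffices to prove $\mathcal E\approx0$.

*Step 1: the matrices asymptotically commute.* Let $\phi=\phi_{B^\circ,B}$, which is a link, and let $\psi=(\phi-\phi_{B^\circ,B'})/\theta$. By (F1), $\psi$ and $\psi'$ are bounded on $[-L,L]$. By (2),

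$$D[B^\circ]=\frac{\phi(A)-\phi(A')}\theta+\psi(A').$$

By (F4), for every $\zeta'>0$ we have $|D[B^\circ]|^2\le C_{\zeta'}\|D[B^\circ]\|_{\rm a}+C\zeta'$. Hence $D[B^\circ]\approx0$.

Thus $|\phi(A)-(\phi-\theta\psi)(A')|=o(\theta)$. Applying $\phi^{-1}$ and (F1) gives $E\approx e(A')$, where

$$e(x)=\frac{x-\phi^{-1}(\phi(x)-\theta\psi(x))}\theta=\psi(x)\int_0^1(\phi^{-1})'\big(\phi(x)-t\theta\psi(x)\big)\,dt .$$

This function is uniformly bounded and Lipschitz on $[-L,L]$. Extend it by constants. Then $E\approx e(P(A))$. In the same way, $F$ is asymptotically a bounded Lipschitz function of $B$.

Let $\rho$ be $1/t$ on $[1/L,L]$, extended by constants. Then $\Sigma'\approx\rho(P(A)\oplus Q(B))$. So each of $\Omega,\Omega',\Sigma,\Sigma',\mathcal E,D$ is asymptotically a bounded Lipschitz function of the commuting pair $(A\otimes I,I\otimes B)$. In particular, they commute up to $\approx$.

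*Step 2: $D$ is asymptotically diagonal.* For fixed $j,l\ge0$,

$$(A^j\otimes B^l)^\circ=A^j\otimes(B^l)^\circ+(A^j)^\circ\otimes\operatorname{diag}(B^l).$$

By hypothesis, the inner product of each term with $D$ tends to zero. By Step 1 and (F3), $D$ is approximated to any fixed accuracy by one of finitely many polynomials in $A\otimes I$ and $I\otimes B$. Therefore $|D^\circ|^2=\langle D^\circ,D\rangle\to0$. Write $\Lambda=\operatorname{diag}D$, so that $D\approx\Lambda$.

*Step 3: using the zeros of a Kronecker sum.* We have $\mathcal E=\Omega D\Omega'\approx\Lambda\Omega\Omega'$. Keep only the entries $((i,a),(j,b))$ with $i\ne j$ and $a\ne b$. The matrix $\mathcal E$ vanishes there, so

$$\Lambda\big(A^\circ\otimes Q(B)^\circ+P(A)^\circ\otimes B^\circ\big)\approx0 .$$

Take the inner product with $\Lambda(A^\circ\otimes B^\circ)$. By Lemma 1, applied row by row, it is at least $\frac2K|\Lambda(A^\circ\otimes B^\circ)|^2$. Hence $\Lambda(A^\circ\otimes B^\circ)\approx0$. Since also $\mathcal E\approx\Omega\Omega'\Lambda$,

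$$EA^\circ\otimes B^\circ+A^\circ\otimes FB^\circ=\mathcal E(A^\circ\otimes B^\circ)\approx0 .$$

Applying the operation $\{A^\circ\}$ and dividing by $|A^\circ|^2\ge\gamma$ gives $FB^\circ\approx tB^\circ$, for a bounded scalar $t$.

*Step 4: conclusion.* Now $D(I\otimes B^\circ)\approx\Sigma\Sigma'\big((E+tI)\otimes B^\circ\big)$. Taking the normalized partial trace over columns gives

$$0\approx D[B^\circ]\approx\kappa(A)(E+tI),\qquad\kappa(x)=\big\langle B^\circ,(xI+B)^{-1}\rho(P(x)I+Q(B))\big\rangle .$$

Let $x$ be an eigenvalue of $A$. The function $\rho$ is nonincreasing and at least $1/L$. So $\beta\mapsto\rho(P(x)+Q(\beta))/(x+\beta)$ has slopes at most $-L^{-3}$ on the spectrum of $B$. Lemma 1 gives $\kappa(x)\le-\gamma L^{-3}$, and hence $E\approx-tI$.

By symmetry, $F$ is also asymptotically scalar. As $\operatorname{tr}F=0$, we get $F\approx0$. Then $tB^\circ\approx0$, so $t\to0$ and $E\approx0$. ∎

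### Inverting a Link

**Lemma 3.** *Let $M$ be symmetric, with $\|M\|\le L$ and at most $\Delta$ nonzero entries per row. Suppose we are given a link $\phi$, a number $\delta>0$, and a symmetric $T$ with $\|T-\phi(M)\|_{\max}\le\delta$. Using $O(\log(2+1/\delta))$ convex programs, we can compute a symmetric $\hat M$, supported within the support of $M$, with $\|\hat M-M\|_{\rm s}\le C\delta$.*

*Proof.* Suppose $M_0$ is supported within the support of $M$ and $\|M_0-M\|_{\rm s}\le\theta$. We start with $M_0=0$ and $\theta=\Delta L$, and show how to halve $\theta$ whenever $\delta/\theta$ is small enough. Write $\operatorname{col}(\cdot)$ for the largest Euclidean norm of a column. Below, $o(\theta)$ is uniform as $\delta/\theta\to0$.

Let $N=\phi(M)-\phi(M_0)$. By (F2), $\|N\|\le C_1\theta$. Form $\tilde N$ from $T-\phi(M_0)$ by deleting the entries of magnitude at most $2\delta$. Then $|\tilde N_{ij}-N_{ij}|\le\min(3\delta,|N_{ij}|)$. By (F4), each column $v$ of $\tilde N-N$, say the $j$th, satisfies

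$$\|v\|^2\le\sum_i|v_i||N_{ij}|\le3\delta C_\zeta\theta+\zeta\theta\|v\|$$

for every $\zeta>0$. Thus $\operatorname{col}(\tilde N-N)=o(\theta)$.

Let $\hat N$ minimize $\operatorname{col}(\hat N-\tilde N)$ among symmetric matrices with $\|\hat N\|\le C_1\theta$. Put $S=\phi(M_0)+\hat N$ and $J=S-\phi(M)$. Since $N$ is feasible, $\operatorname{col}(J)=o(\theta)$ and $\|J\|\le2C_1\theta$.

For fixed $l$, applying (F4) to $\phi(M)^l$ gives

$$\operatorname{col}(J\phi(M)^l)\le C_{\zeta,l}\operatorname{col}(J)+\zeta\|J\|,$$

so this quantity is also $o(\theta)$. The identity $S^j-\phi(M)^j=\sum_{l<j}S^{j-1-l}J\phi(M)^l$ now shows that $\operatorname{col}(q(S)-q(\phi(M)))=o(\theta)$ for every fixed polynomial $q$. By (F2) and (F3), the same holds with $\phi^{-1}$ in place of $q$.

Therefore $\|\phi^{-1}(S)-M\|_{\max}\le\theta/(4\Delta)$ when $\theta\ge C\delta$. Delete the entries of $\phi^{-1}(S)$ of magnitude at most $\theta/(4\Delta)$. The result has the required support. Its entrywise error is at most $\theta/(2\Delta)$, so its error in $\|\cdot\|_{\rm s}$ is at most $\theta/2$. ∎

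### Concentration

Let $S_k$ be the set of ordered pairs of distinct columns joined by a path of length at most $k$ in the graph of $B$.

**Lemma 4.** *Fix $k$ and $\tau\in(0,1)$, and let $m\ge C_{k,\tau}\log^5d$. With probability at least $1-d^{-2}$, the following statements hold, as do their versions with rows and columns exchanged.*

*(a) Every row has $\sum_aX_{ia}^4\le Cn$. Every hollow symmetric $W$ with at most $\Delta$ nonzero entries per row satisfies*
$$\|XWX^T/n-\Sigma[W]\|_{\max}\le C(\epsilon+|W-B^\circ|).$$

*(b) For $1\le j\le k$ and every $W$ supported on $S_k$,*
$$\|(\hat\Sigma_2-\Sigma)[W]\|_{\rm a}\le C_{k,\tau}\epsilon+C_k\tau\|W-(B^j)^\circ\|_{\rm s}.$$

*(c) If $\mathcal R$ holds with $c=\tau^4$, then whenever $V$ or $W$ is hollow,*
$$|\langle V\otimes W,\hat\Sigma_1-\Sigma\rangle|\le C\tau\|V\|_{\rm s}\|W\|_{\rm s}.$$

*(d)* $\displaystyle\frac1n\sum_{(a,b)\in S_k}\big|(\hat\Sigma_1-\Sigma)\{I\}_{ab}\big|\le C_k\tau$.

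*Proof.* Besides Gaussian concentration and the Bernstein and Hoeffding inequalities, we use the following results. Each deviation bound fails with probability at most $Ce^{-t}$.

- If $z$ has independent centered coordinates with subgaussian norms at most $K$, then $|z^THz-\mathbb Ez^THz|\le CK^2(\|H\|_F\sqrt t+\|H\|t)$ (Hanson–Wright; Rudelson and Vershynin 2013).
- A $p\times n$ matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt d)$ (Latała 2005). If its entries are bounded by $K$, its norm exceeds its mean by at most $CK\sqrt t$ (Talagrand 1995).
- A function of a uniform permutation of $n$ points that changes by at most $K/n$ under a transposition is within $CK\sqrt{t/n}$ of its mean (Maurey 1979).

We use $O_k(d^4)$ events, each failing with probability $O(d^{-10})$.

*Reductions.* Truncate the entries of $\omega-\Theta$ at $C\log d$ and recenter them given $U$. Call the result $\Xi$. With the required probability, $\|\omega-\Theta-\Xi\|_{\max}\le1/d$. Given $U$, the entries of $\Xi$ are independent, centered and bounded by $C\log d$, and they have bounded eighth moments.

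Put $Z=G+\Xi$, and let $\bar\Theta$ be $\Theta$ with its rows and columns centered. This matrix is exchangeable and has entries at most $4\sigma$ in magnitude. It satisfies the condition defining $\mathcal R$ whenever $\Theta$ does.

The row and column means of $Z$ are $O(\epsilon)$. Also $\|Z\|\le C\sqrt d$, by a net argument for $G$ and the second result above for $\Xi$. Hence

$$\|X-\bar\Theta-Z\|_{\max}\le C\epsilon,\qquad\|X-\bar\Theta\|\le C\sqrt d .\tag{4}$$

Bernstein's inequality gives $\sum_a\Xi_{ia}^4\le C(n+\log^5d)$. Gaussian concentration for the $\ell_4$ norm gives $\sum_aG_{ia}^4\le C(n+\log^2d)$. This proves the first claim of (a).

*Clipping.* Put $R_\ell=\operatorname{clip}_{\lambda_\ell}\bar\Theta$. It is exchangeable and doubly centered, and its rows and columns are no longer than those of $\bar\Theta$. The singular value decomposition gives $\bar\Theta-R_2=\bar\Theta M\bar\Theta$ for some $M$ with $\|M\|\le1/\lambda_2$. Hence $\|R_2\|_{\max}\le C/\tau$.

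Let $J=(X-Y_\ell)-(\bar\Theta-R_\ell)$. Clipping is the Frobenius projection onto a convex set, so

$$\|J\|_F^2\le\operatorname{tr}\big(J^T(X-\bar\Theta)\big)\le\sqrt{\operatorname{rank}J}\,\|J\|_F\,\|X-\bar\Theta\| .$$

The rank of $J$ is at most $(\|X\|_F^2+\|\bar\Theta\|_F^2)/\lambda_\ell^2\le Cpn/\lambda_\ell^2$. So $\operatorname{rms}(J)\le C\sqrt d/\lambda_\ell$, and

$$\operatorname{rms}(Y_1-R_1-Z)\le C\tau,\qquad\operatorname{rms}(Y_2-R_2-Z)\le C\epsilon/\tau .\tag{5}$$

All these matrices have bounded rms. Changing one of them, $Y$, by $\delta$ in rms changes $\langle V\otimes W,(\operatorname{vec}Y)(\operatorname{vec}Y)^T\rangle$ by at most $C\delta\|V\|_{\rm s}\|W\|_{\rm s}$.

*Fixed weights.* Let $W$ be fixed and hollow, with $\|W\|_{\rm s}$ bounded. Let $x,x'\in\mathbb R^n$ have bounded entries and averages $\bar x,\bar x'$. For a uniform permutation $\pi$ and $a\ne b$, we have $\mathbb Ex_{\pi(a)}x'_{\pi(b)}=\bar x\bar x'+O(1/n)$. Maurey's inequality gives

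$$\frac1n\sum_{a,b}W_{ab}x_{\pi(a)}x'_{\pi(b)}=\frac{\bar x\bar x'}n\sum_{a,b}W_{ab}+O(\epsilon).\tag{6}$$

Now take $W=(B^j)^\circ$, and $R=\bar\Theta$ or $R_2$. We claim that

$$\|(R+Z)W(R+Z)^T/n-\Sigma[W]\|_{\max}\le C_{k,\tau}\epsilon,\tag{7}$$

with constant $C$ when $j=1$ and $R=\bar\Theta$. Expand one entry of the product.

- The term quadratic in $R$ is controlled by (6). Indeed, shuffling the columns of $R$ preserves its law, and its rows average to zero.
- The term quadratic in $G$ has its mean given by $\Sigma[W]$, and Hanson–Wright applies.
- Given $U$ and $\Xi$, the terms linear in $G$ are centered Gaussians with variance $O(1/n)$.
- The terms pairing $R$ with $\Xi$ are controlled by Bernstein's inequality.
- For the term quadratic in $\Xi$, split the support of $W$ into boundedly many matchings. Given $U$, each matching contributes independent summands of bounded variance and size $O(\log^2d)$. They are centered because $W$ is hollow. Bernstein's inequality gives $O(\epsilon+\log^3d/n)=O(\epsilon)$.

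This proves (7). With (4), it gives (a) for $W=B^\circ$. For other $W$, the matrix $W'=W-B^\circ$ has at most $2\Delta$ nonzero entries per row. Cauchy–Schwarz and the fourth moment bound give $\|XW'X^T/n\|_{\max}\le C|W'|$. Also $\|\Sigma[W']\|\le L|W'|$ by (2). This proves (a).

*Arbitrary weights.* Write $z=\operatorname{vec}Z$ and $r_\ell=\operatorname{vec}R_\ell$. Let $V,W$ be signed permutation matrices, and let $H=(V\otimes W)^\circ$. Since $H$ is hollow, $\mathbb E[\langle H,zz^T\rangle\mid U]=\langle H,\Sigma\rangle$.

Apply the Hanson–Wright and Hoeffding inequalities to $(\Sigma^{-1/2}\operatorname{vec}G,\operatorname{vec}\Xi)$, with $t=Cd\log d$. Simultaneously for all $2^{p+n}p!\,n!$ choices of $V,W$,

$$|\langle H,zz^T-\Sigma\rangle|+|\langle H,r_\ell z^T+zr_\ell^T\rangle|\le C\epsilon\log^2d\le\tau .$$

By bilinearity and (5), whenever $V$ or $W$ is hollow,

$$|\langle V\otimes W,\hat\Sigma_\ell-r_\ell r_\ell^T-\Sigma\rangle|\le C\tau\|V\|_{\rm s}\|W\|_{\rm s}.\tag{8}$$

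It remains to control the term $r_\ell r_\ell^T$ in each of (b), (c) and (d).

*Part (b).* By (5) and (7), the weight $(B^j)^\circ$ contributes $C_{k,\tau}\epsilon$. By (8), it then suffices to prove

$$\|RWR^T/n\|_{\rm a}\le C_k\tau\|W\|_{\rm s}\tag{9}$$

for $R=R_2$ and all $W$ supported on $S_k$. Let $N=RR^T/n$, so that $\|N\|\le\tau^2p$ and $N_{ii}\le C$. Apply (6) to entrywise products of rows. For all quadruples of rows,

$$\frac1n\sum_{(a,b)\in S_k}R_{ia}R_{ja}R_{i'b}R_{j'b}=\frac{|S_k|}nN_{ij}N_{i'j'}+O_{k,\tau}(\epsilon).$$

For any permutation $\pi$ of the rows, define the $p\times|S_k|$ matrix $M$ by $M_{i,(a,b)}=R_{ia}R_{\pi(i)b}$. The last display gives the entries of $MM^T/n$. By Schur's inequality, the entrywise product of positive semidefinite $N,N'$ has norm at most $\|N\|\max_iN'_{ii}$. Therefore

$$\frac{\|M\|^2}{pn}\le C_k\tau^2+C_{k,\tau}\epsilon\le C_k'\tau^2 .$$

Finally,

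$$\frac1{pn}\sum_i|(RWR^T)_{i\pi(i)}|\le\frac{\|M\|\,\|W\|_F}{n\sqrt p}\le C_k\tau\|W\|_{\rm s},$$

which is (9).

*Part (c).* On $\mathcal R$, we have $\operatorname{rms}(R_1)^2\le cm\lambda_1^2/(pn)+c^2\le2\tau^2$. Now use (8). Exchangeability is not needed for this part.

*Part (d).* Apply (8) with $V=I$ and with $W$ a matrix of signs on $S_k$. It remains to bound $n^{-1}\sum_{S_k}|N_{ab}|$ for $N=R_1^TR_1/p$. The entries of $N$ are bounded, and

$$\|N\|_F^2\le\|N\|\operatorname{tr}N\le Cn^2/(\tau^2m).$$

Under a random shuffle of the columns, the normalized sum therefore has mean $O_{k,\tau}(m^{-1/2})$. By Maurey's inequality it is $O_{k,\tau}(\epsilon)$, which is at most $\tau$. ∎

From now on we work on the events of Lemma 4, for the finitely many values of $k$ chosen below. We choose $\tau$ after all these values.

### Refinement

Call a pair *$\theta$-good* if it is within distance $\theta$ of $(A,B)$ and its supports lie within those of $A$ and $B$.

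**Lemma 5 (Polish).** *There are $\delta_0,C_0>0$, independent of $k$ and $\tau$, with the following property. Given $\delta\in[\epsilon,\delta_0]$ and a symmetric $B'$ with $|B'-B|\le\delta$, we can compute a $C_0\delta$-good pair.*

*Proof.* Keep an entry of $B'$ only if it is among the $\Delta$ largest in magnitude in both its row and its column, breaking ties by index. Each row of $B$ is $\Delta$-sparse, so the discarded part has norm at most $\sqrt2\delta$. Truncate the remaining entries to $[-L,L]$, and call the result $\tilde B$. Then $|\tilde B-B|\le3\delta$ and $\|\tilde B\|\le\Delta L$.

For small $\delta_0$, the known function $\phi=\phi_{\tilde B^\circ,\tilde B}$ is a link by Lemma 1. By Lemma 4(a), (2) and (F1),

$$\|X\tilde B^\circ X^T/n-\phi(A)\|_{\max}\le C\delta .$$

Lemma 3 gives $\hat A$. Repeat with the axes exchanged, starting from $\hat A$, to obtain $\hat B$. ∎

**Lemma 6.** *There are $k$ and $\theta_0>0$ such that the following holds for all small enough $\tau$. If $C_\tau\epsilon\le\theta\le\theta_0$, one round of step 5 turns a $\theta$-good pair into a $\theta/2$-good pair.*

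*Proof.* Take $k,\eta$ from Lemma 2 with $K=1$ and $\zeta=1/(4C_0)$. For small $\theta_0$, every feasible pair in (3) satisfies

$$\|2\Gamma-\Gamma\Omega'\Gamma-\Sigma'\|\le C\theta^2,\qquad\|\Sigma'-\Sigma\|\le C\theta .$$

The true pair is feasible. Since $(\hat A,\hat B)$ is $\theta$-good, each $(\hat B^j)^\circ$ is supported on $S_k$ and lies within $C_k\theta$ of $(B^j)^\circ$ in $\|\cdot\|_{\rm s}$. The same holds for $\hat A$. By Lemma 4(b), the objective at the true pair is at most

$$C_{k,\tau}\epsilon+C_k\tau\theta+C_k\theta^2 .$$

By the triangle inequality, a bound of the same form holds for $\mathcal T_k^{\hat A,\hat B}(\Sigma-\Sigma')$ at the minimizer. Replacing $(\hat A,\hat B)$ by $(A,B)$ in this seminorm costs another $C_k\theta^2$.

Choose $\theta_0$ and $\tau$ small, and $C_\tau$ large, so that the total is at most $\eta\theta$. Require also $2\theta_0\le\eta$ and $2\zeta\theta_0\le\delta_0$. The choice of $\theta_0$ does not depend on $\tau$. Lemma 2, with distance $2\theta$ and $P=Q=\mathrm{id}$, gives $|\Omega'-\Omega|\le2\zeta\theta$. Lemma 5 then returns a $\theta/2$-good pair. ∎

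Set $\delta_1=\min(\delta_0,\theta_0/C_0)$, which does not depend on $\tau$. By Lemmas 5 and 6, any symmetric $B'$ with $|B'-B|\le\delta_1$ leads to an accurate pair in $O(\log m)$ rounds. It remains to find such a $B'$.

### Proof of Theorem 1 and Corollary 1

Let $g=\phi_{I,A}$, so that $\Sigma\{I\}=g(B)$. On the spectrum of $B$, we have $g(y)=\operatorname{tr}(A+yI)^{-1}/p$. Thus $-g$ has slopes at least $L^{-2}$ there.

**Lemma 7.** *Fix $\delta>0$, and let $\tau$ be small enough. If the bound in Lemma 4(c) holds, we can compute a pair in $\mathbb K$ with $|\Omega'-\Omega|\le\delta$.*

*Proof.* We first record a denoising step. Let $\hat M$ be the Frobenius projection of $T$ onto the symmetric matrices with $\|\cdot\|_{\rm s}\le K$. Expanding $|\hat M-T|^2\le|M_0-T|^2$, for any $M_0$ in that set, gives

$$|\hat M-M|^2\le|M_0-M|^2+4K\|T-M\|_{\rm a}.\tag{10}$$

Let $W_0=-g(B)^\circ$. By Lemma 1, $\phi_1=\phi_{W_0,B}$ is a link. Fix $\zeta>0$. By Lemma 4(c), the observed matrix $-\hat\Sigma_1\{I\}^\circ$ is within $C\tau$ of $W_0$ in $\|\cdot\|_{\rm a}$. Use (F4) to choose $K$ in (10), and then take $\tau$ small. This yields a hollow symmetric $W$ with $\|W\|_{\rm s}\le C_\zeta$ and $|W-W_0|\le\zeta$.

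Next, $\|\hat\Sigma_1[W]-\Sigma[W]\|_{\rm a}\le C_\zeta\tau$. The matrix $\Sigma[W]$ is a bounded Lipschitz function of $A$, and it lies within $L\zeta$ of $\phi_1(A)$. A second use of (F4) and (10) gives a symmetric $T_1$ as below. Exchanging the axes gives $T_2$ and a link $\phi_2$:

$$|T_1-\phi_1(A)|\le C\zeta,\qquad|T_2-\phi_2(B)|\le C\zeta .$$

The two links are unknown, but their slopes lie in an interval $[1/K_1,K_1]$ that does not depend on $\zeta$. Fix a finite family of piecewise linear functions with slopes in this interval. Choose it so that the inverse of every such link $\phi$ is within $\zeta$ of a member on $\phi([-L,L])$.

For each pair $\chi_1,\chi_2$ from the family, project $(\chi_1(T_1),\chi_2(T_2))$ onto $\mathbb K$ in the norm $(|\cdot|^2+|\cdot|^2)^{1/2}$. Score the result $(A',B')$ by the length of this move plus $\mathcal T_{k_1}^{A',B'}(\hat\Sigma_1-\Sigma')$, where $k_1$ is fixed below. Select the candidate with the lowest score.

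By (F1), some candidate is within $C\zeta$ of the truth in this norm, both before and after projection. By Lemma 4(c), the selected score is therefore at most $C_{k_1}(\zeta+\tau)$. For the selected candidate, put $P=(\chi_1\circ\phi_1)^{-1}$ and $Q=(\chi_2\circ\phi_2)^{-1}$. By (F1) and Lemma 4(c),

$$|A-P(A')|+|B-Q(B')|+\mathcal T_{k_1}^{A',B'}(\Sigma'-\Sigma)\le C_{k_1}(\zeta+\tau).$$

For small $\zeta$ and $\tau$, Lemma 1 also gives $|A'^\circ|^2,|B'^\circ|^2\ge\gamma/(4K_1^4)$.

Apply Lemma 2 with the two pairs exchanged and $\theta=2\Delta L$. Use slope bound $K_1^2$, dependence bound $\gamma/(4K_1^4)$ and target $\delta/(2\Delta L)$. These parameters determine $k_1$ and $\eta$ independently of $\zeta$ and $\tau$. Taking $\zeta$ and then $\tau$ small completes the proof. ∎

Lemma 7 with $\delta=\delta_1$, followed by refinement, proves Theorem 1 with $c=\tau^4$. The algorithm solves $O(\log^2m)$ convex programs, each of size $Cd^{O(1)}$.

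For Corollary 1, take $U=(\alpha,(u_i),(v_a))$. Then $\Theta_{ia}=\bar f(\alpha,u_i,v_a)$, where $\bar f=\int f\,d\xi$ is bounded. For any $\zeta>0$, approximate $\bar f$ to within $\zeta$ in $L^2([0,1]^3)$ by a step function with $r$ steps per coordinate. The corresponding matrix has rank at most $r$. Once $cm\ge r$, Markov's inequality gives $\mathbb P(\mathcal R)\ge1-\zeta^2/c^2$. Hence $\mathbb P(\mathcal R)\to1$. ∎

### Proof of Theorem 2

After transposing and renormalizing if necessary, assume $p\ge n$. Fix $\zeta>0$, and let $\phi=\phi_{A^\circ,A}$, which is a link. We first find a sparse set that carries almost all of $\phi(B)$. We then approximate $\phi(B)$ on that set by enumeration.

*Finding the set.* Choose $k$ so that $g(B)$ is within $\zeta$ of a polynomial in $B$ of degree at most $k$. The matrix $\hat\Sigma_1\{I\}=Y_1^TY_1/p$ has norm at most $\tau^{-2}$. Let $S$ consist of the diagonal and the positions where this matrix exceeds $\tau$ in magnitude. Then $S$ has at most $1+\tau^{-6}$ positions per row.

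Let $M$ be the restriction of $g(B)$ to $S$. The entries of $g(B)$ are at most $L$ in magnitude. For small $\tau$, Lemma 4(d) gives

$$|M-g(B)|^2\le\zeta^2+\frac Ln\sum_{(a,b)\in S_k\setminus S}|g(B)_{ab}|\le\zeta^2+C_k\tau\le4\zeta^2 .$$

Write $\phi(B)=h(g(B))$ with $h:\mathbb R\to\mathbb R$ bounded and $C$-Lipschitz. By (F1), $|\phi(B)-h(M)|\le C\zeta$. Since $\|M\|\le C_\tau$, the matrix $h(M)$ is within $\zeta$ of a polynomial in $M$ of degree at most $k'=C_{\zeta,\tau}$.

Let $S'$ be the set of pairs joined by a path of length at most $k'$ in $S$, including the diagonal. It is computable and has at most $C_{\zeta,\tau}$ positions per row. The part of $\phi(B)$ outside $S'$ has norm at most $C\zeta$.

*Enumerating.* Write $X_i$ for the $i$th row of $X$. By Lemma 4(a), $\phi(B)$ is entrywise within $C\epsilon$ of

$$X^TA^\circ X/p=w\,\mathbb E\big[\operatorname{sign}(A_{ij})X_i^TX_j\big].$$

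Here $(i,j)$ is drawn with probability proportional to $|A^\circ_{ij}|$, and $w=p^{-1}\sum_{i,j}|A_{ij}^\circ|$ lies in $[\gamma/L,\Delta L]$. By the fourth moment bound, the restriction of each $X_i^TX_j$ to $S'$ has $|\cdot|$ norm at most $C_{\zeta,\tau}$.

We now use Maurey's sampling argument. The average of $t$ independent draws, restricted to $S'$, has mean squared error at most $C_{\zeta,\tau}/t$. So for a constant $t$, some choice of $t$ signed pairs of rows has a restricted and symmetrized average $T$ with $|wT-\phi(B)|\le C\zeta$.

Enumerate all $(2p^2)^t$ choices. To each $T$, apply every member of a finite family of $C$-Lipschitz functions that approximates all possible maps $x\mapsto\phi^{-1}(wx)$ to within $\zeta$ on $\phi([-L,L])/w$. By (F1), one resulting matrix $B'$ has $|B'-B|\le C\zeta$. This $C$ does not depend on $\zeta$ or $\tau$, so we may choose $\zeta$ with $C\zeta\le\delta_1$.

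Finally, run the refinement for its prescribed number of rounds from every $B'$. Discard any run in which a step is infeasible or a computed function violates the link bounds. The run from the correct $B'$ returns an accurate pair. ∎

### Proof of Theorem 3

Let $M_q$ be the adjacency matrix of the matching $\{1,2\},\{3,4\},\dots$ on $q$ vertices. Put $A_0=2I+M_p/4$ and $B_0=M_n/4$.

*Part 1.* Assume $p\ge n$. For $3\le j\le p$, obtain $A_j$ from $A_0$ by adding the edge $\{1,j\}$ with weight $\delta\le1/2$. Each $A_j\oplus B_0$ satisfies (G). Any two are at least $\delta$ apart in operator norm, and their Gaussian laws have Kullback–Leibler divergence at most $Cn\delta^2$. Take $\delta=2c'\epsilon$ with $c'$ small, and apply Fano's inequality.

*Part 2.* Let $3$ divide $p$, and let $A$ be block diagonal with blocks

$$\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}.$$

Put $A'=(A^{-1}+I)^{-1}=I-(I+A)^{-1}$. Its blocks have off-diagonal entries $1/7$, $1/7$ and $-1/21$. So $A$ consists of paths, while $A'$ consists of triangles. The model $(A,0)$ with i.i.d. $\mathcal N(0,2)$ means has the same law as the model $(A',0)$ with i.i.d. $\mathcal N(0,1)$ means, for every $n$.

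*Part 3.* Let $p=n$ be even. Let $\Omega_1,\Omega_2$ be independent uniform relabellings of the rows and columns of $A_0\oplus B_0$. Let $G_1,G_2$ be independent fields with these precisions. Let $N$ have i.i.d. entries with Laplace density $q(x)=e^{-|x|/s}/(2s)$. We observe $G_1+G_2+N$.

We claim that $\omega=G_2+N$ satisfies (M) when $s$ is a large constant. Given $\Omega_2$, it splits into independent blocks of four entries. Each block has density

$$\mathbb E\prod_{i=1}^4q(x_i-g_i)=\prod_{i=1}^4q(x_i)\cdot\mathbb E\prod_{i=1}^4\big(1+w_ih_i(x_i)\big).$$

Here $(g_i)$ is the Gaussian block and $w_i=e^{|g_i|/s}-1$. The functions $h_i=(q(\cdot-g_i)/q-1)/w_i$ satisfy $|h_i|\le1$ and $\int h_iq=0$.

For a nonempty $T\subseteq\{1,2,3,4\}$, write $w_T=\prod_{i\in T}w_i$. Choose $s$ so that $\bar w=\mathbb E\sum_Tw_T\le1$. The last expectation in the density equals

$$(1-\bar w)+\mathbb E\sum_Tw_T\Big(1+\prod_{i\in T}h_i\Big).$$

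Moreover, $1+\prod_{i\in T}h_i$ is the average of $\prod_{i\in T}(1+\varepsilon_ih_i)$ over the sign vectors $\varepsilon$ with product one. Each block is therefore a mixture of product laws whose factors have densities at most $2q$. Each such factor satisfies $\mathbb Ee^{|x|/(3s)}\le2$. Let $U$ record the mixture labels and the relabelling. The uniform relabelling makes $\Theta$ exchangeable, so (M) holds with $\sigma=3s$.

Given $\Omega_1$, the observation thus follows our model with true precision $\Omega_1$. By symmetry, any estimator returns the graphs of $\Omega_2$ exactly as often as those of $\Omega_1$. These graphs differ with probability $1-o(1)$, so the average success probability is at most $1/2+o(1)$. ∎
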